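\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsthm,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\up}{\mathbf{(j-1)}}
\newcommand{\dn}{\mathbf{0}}

\begin{document}

\title{A short proof of the axiomatization of the Shapley-Shubik index for $(j,k)$ simple games via average convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  The Shapley-Shubik index extends from binary voting to $(j,k)$ simple games, in which voters choose among $j$ ordered levels
  of approval and the committee among $k$. Kurz, Moyouwou, and Touyem characterized this extension by efficiency, symmetry, the
  null player property, and average convexity. We give a short, self-contained proof of their theorem for all $j,k\ge 2$ and any
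  finite number of players. One orthogonal projection replaces the two inductions, the binomial computation, and the separate
  treatment of $j=2$ in the original argument.

  \vskip 3mm

  \noindent {\it Math. Subj. Class. (2020)}: Primary 91B12; Secondary 91A12.

  \noindent {\it JEL Class.}: C71, D71.
\end{abstract}

\section{Introduction}
\label{sec_introduction}

The Shapley value \cite{shapley} became a measure of voting power in \cite{shapleyshubik}, and Dubey \cite{dubey} characterized
the resulting index within the class of simple games. Committees whose members can abstain or give grades call for the wider class
of $(j,k)$ simple games \cite{freixaszwicker}. Freixas \cite{freixas2005} extended the index to this class by counting pivotal
voters in roll-calls, see also \cite{freixas2019} for an axiomatic treatment. We denote this extension by $\Phi$.

Kurz, Moyouwou, and Touyem \cite{kmt} attach a coalitional game, the \emph{average game}, to each $(j,k)$ simple game. They call
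a power index \emph{averagely convex} if it respects all equalities between convex combinations of average games. Their main result
\cite[Theorem~5.1]{kmt} says that $\Phi$ is the only efficient, symmetric, and averagely convex index with the null player
property.\footnote{Statement numbers and our description of the proof refer to the arXiv version of \cite{kmt}. That paper also
contains a companion theorem for decisions in $[0,1]$, which we do not treat. In that setting each unanimity game is itself an
average game, so the difficulty discussed here does not arise.}

The difficulty is to write an arbitrary average game as a linear combination of average games of voting rules on which the other
three axioms already fix the index. The proof in \cite{kmt}, which is the only one we know of, does this in Propositions~4.2--4.4.
It computes the average games of certain veto games, restricts their expansion in the unanimity basis by one induction, and inverts
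the resulting triangular system by another. The diagonal entries are alternating binomial sums, which have to be evaluated and
shown to be non-zero. They can vanish if $j=2$, so that this case needs its own argument.

We avoid all of these steps by the following observation. Up to a constant factor, the worth of a coalition $S$ in the average game
of $v$ is the inner product of $v$ with a fixed function $g^S$. Up to an additive constant, $g^S$ is \emph{itself} the sum of two
voting rules on which the three axioms fix the index. So the orthogonal projection of $v$ onto the span of the functions $g^S$
has the same average game as $v$, and it provides the desired combination. We need neither the coefficients nor linear independence.
The only fact we use without proof is that a Euclidean space is the sum of any subspace and its orthogonal complement.

Several ingredients have earlier sources. Least squares approximation as a tool for power indices appears in
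\cite{hammerholzman}. Closest to our argument is the work of Marichal and Mathonet on the influence of coalitions on pseudo-Boolean
functions: for $j=2$, the inner product formula~(\ref{eq_inner}) below is \cite[Proposition~2.3]{marichalmathonet} up to
normalization. For games with several input levels, Fried \cite{fried} uses the span of a family of linear functionals and its
orthogonal complement to decide which games anonymous linear values can distinguish. Fixing a value on games with only equivalent
and null players and then extending it linearly is Shapley's method \cite{shapley}. Lemma~\ref{lemma_formula} and the passage from
linear to convex combinations in Section~\ref{sec_characterization} are taken from \cite{kmt}, and we include their proofs. Our
contribution is the proof of Lemma~\ref{lemma_projection}, which reads the functions $g^S$ as combinations of voting rules and
projects onto them.

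Section~\ref{sec_preliminaries} fixes the notation, and Section~\ref{sec_index} defines $\Phi$ and checks the three classical
axioms. The projection argument is given in Section~\ref{sec_average}, and the characterization follows in
Section~\ref{sec_characterization}.

\section{Preliminaries}
\label{sec_preliminaries}

Fix integers $n\ge 1$ and $j,k\ge 2$, and put $N=\{1,\dots,n\}$, $J=\{0,\dots,j-1\}$, and $K=\{0,\dots,k-1\}$. The elements of $N$
are \emph{players}, its subsets are \emph{coalitions}, and the elements of $J^n$ are \emph{profiles}. Profiles are ordered
componentwise, with least element $\dn$ and greatest element $\up$. We write $(y_S,x_{-S})$ for the profile that agrees with $y$
on the coalition $S$ and with $x$ elsewhere.

\begin{definition}
  A \emph{$(j,k)$ simple game} is a non-decreasing map $v\colon J^n\to K$ with $v(\dn)=0$ and $v(\mathbf{j-1})=k-1$. These games
  form the set $\mathcal{U}_n$. Player $i$ is \emph{null} in $v$ if $v(x)$ does not depend on $x_i$. Players $i$ and $l$ are
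  \emph{equivalent} in $v$ if exchanging $x_i$ and $x_l$ never changes $v(x)$.
\end{definition}

We need two games for each non-empty coalition $S$:
\[
  w^S(x)=\begin{cases} k-1 & \text{if } x_S=\up_S,\\ 0 & \text{otherwise,}\end{cases}
  \qquad
  z^S(x)=\begin{cases} 0 & \text{if } x_S=\dn_S,\\ k-1 & \text{otherwise.}\end{cases}
\]
In $w^S$ a proposal passes exactly if all members of $S$ fully support it, and in $z^S$ it fails exactly if all of them fully
oppose it. Both games belong to $\mathcal{U}_n$. In both, the members of $S$ are pairwise equivalent and all other players are null.

\section{The Shapley-Shubik index for $(j,k)$ simple games}
\label{sec_index}

A \emph{roll-call} is a pair $(\pi,x)$ of a permutation $\pi$ of $N$ and a profile $x$. The players vote one at a time, with
player $i$ announcing $x_i$ in position $\pi(i)$. Let $v\in\mathcal{U}_n$. At any stage of the roll-call, a level
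$h\in\{1,\dots,k-1\}$ is \emph{open} if the votes cast so far are compatible both with an outcome of at least $h$ and with an
outcome below $h$. Otherwise $h$ is \emph{closed}, and it then stays closed. The player whose vote closes $h$ is the
\emph{$h$-pivot}. The Shapley-Shubik index of \cite{freixas2005}, normalized as in \cite{kmt}, is
\begin{equation}
  \label{eq_phi}
  \Phi_i(v)=\frac{\bigl|\{(\pi,x,h)\,:\, i\text{ is the $h$-pivot of }(\pi,x)\text{ in }v\}\bigr|}{n!\,j^n\,(k-1)}
  \qquad (i\in N).
\end{equation}

\begin{definition}
  A \emph{power index} is a map $F\colon\mathcal{U}_n\to\mathbb{R}^n$. It satisfies
  \begin{itemize}
    \item \emph{Efficiency} (E) if the entries of $F(v)$ sum to $1$ for each $v\in\mathcal{U}_n$;
    \item \emph{Symmetry} (S) if $F_i(v)=F_l(v)$ whenever $i$ and $l$ are equivalent in $v$;
    \item the \emph{Null player property} (NP) if $F_i(v)=0$ whenever $i$ is null in $v$.
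  \end{itemize}
\end{definition}

These properties are known for $\Phi$, see \cite[Proposition~3.1]{kmt}, and can be read off the definition.

\begin{proposition}
  \label{prop_axioms}
  The index $\Phi$ satisfies (E), (S), and (NP).
\end{proposition}
\begin{proof}
  Each level is open before the first vote and closed after the last. So each of the $n!\,j^n(k-1)$ triples $(\pi,x,h)$ has exactly
  one pivot, which gives (E). If $i$ and $l$ are equivalent, then exchanging both their positions and their votes is a bijection of
  the roll-calls that preserves the set of possible outcomes at every stage. It matches the roll-calls with $h$-pivot $i$ to those
  with $h$-pivot $l$, which gives (S). The vote of a null player never changes the set of possible outcomes, which gives (NP).
\end{proof}

\section{The average game and an orthogonal projection}
\label{sec_average}

We apply \cite[Definition~4.1]{kmt} to all real functions on $J^n$, whether or not they are games.

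\begin{definition}
  The \emph{average game} of $f\colon J^n\to\mathbb{R}$ is the map $\widetilde{f}\colon 2^N\to\mathbb{R}$ given by
  \begin{equation}
    \label{eq_average}
    \widetilde{f}(S)=\frac{1}{j^n(k-1)}\sum_{x\in J^n}\bigl[f(\up_S,x_{-S})-f(\dn_S,x_{-S})\bigr].
  \end{equation}
\end{definition}

The operator $f\mapsto\widetilde{f}$ is linear and sends constant functions to zero. We always have $\widetilde{f}(\emptyset)=0$,
and $\widetilde{v}(N)=1$ holds for every $v\in\mathcal{U}_n$.

The first lemma says that $\Phi(v)$ is the Shapley value of $\widetilde{v}$, cf.~\cite[Lemma~3.1 and Theorem~4.1]{kmt}. We write
$\pi_{\ge i}=\{l\in N:\pi(l)\ge\pi(i)\}$ and $\pi_{>i}=\pi_{\ge i}\setminus\{i\}$.

\begin{lemma}
  \label{lemma_formula}
  For all $v\in\mathcal{U}_n$ and $i\in N$ we have
  \[
    \Phi_i(v)=\frac{1}{n!}\sum_{\pi}\bigl[\widetilde{v}(\pi_{\ge i})-\widetilde{v}(\pi_{>i})\bigr].
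  \]
\end{lemma}
\begin{proof}
  Consider a stage of the roll-call $(\pi,x)$ at which $S$ is the set of players yet to vote. Since $v$ is non-decreasing, a level
  $h$ is open exactly if $v(\dn_S,x_{-S})<h\le v(\up_S,x_{-S})$. Summed over all $x$, the number of open levels is therefore
  $j^n(k-1)\,\widetilde{v}(S)$. The vote of $i$ changes $S$ from $\pi_{\ge i}$ to $\pi_{>i}$, and the number of open levels drops
  by the number of levels for which $i$ is the pivot. Now sum over $\pi$ and compare with~(\ref{eq_phi}).
\end{proof}

The second lemma is the key step.

\begin{lemma}
  \label{lemma_projection}
  For each $v\in\mathcal{U}_n$ there are real numbers $c_S$ such that
  \begin{equation}
    \label{eq_decomposition}
    \widetilde{v}=\sum_{\emptyset\neq S\subseteq N}c_S\Bigl(\widetilde{w^S}+\widetilde{z^S}\Bigr).
  \end{equation}
\end{lemma}
\begin{proof}
  Equip the real functions on $J^n$ with the inner product $\langle f,g\rangle=\sum_{x}f(x)g(x)$. For $S\neq\emptyset$ put
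  \[
    g^S=w^S+z^S-(k-1).
  \]
  This function equals $k-1$ where $x_S=\up_S$, equals $-(k-1)$ where $x_S=\dn_S$, and vanishes elsewhere. In the sum
  in~(\ref{eq_average}), each profile of the first kind occurs $j^{|S|}$ times with a plus sign, and each profile of the second kind
  occurs $j^{|S|}$ times with a minus sign. Hence
  \begin{equation}
    \label{eq_inner}
    \widetilde{f}(S)=\frac{j^{|S|-n}}{(k-1)^2}\,\langle f,g^S\rangle\qquad\text{for all } f\colon J^n\to\mathbb{R}.
  \end{equation}
  Project $v$ orthogonally onto the span of the functions $g^S$, i.e., write $v=\sum_S c_S\,g^S+r$ with $r$ orthogonal to every
  $g^S$. Then $\widetilde{r}=0$ by~(\ref{eq_inner}). Taking average games on both sides gives~(\ref{eq_decomposition}), as the
  constant terms are sent to zero.
\end{proof}

\section{The characterization by average convexity}
\label{sec_characterization}

The fourth axiom is \cite[Definition~5.1]{kmt}.

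\begin{definition}
  A power index $F$ satisfies \emph{Average convexity} (AC) if
  \[
    \sum_{t=1}^p\alpha_t\widetilde{u_t}=\sum_{t=1}^q\beta_t\widetilde{v_t}
    \quad\text{implies}\quad
    \sum_{t=1}^p\alpha_tF(u_t)=\sum_{t=1}^q\beta_tF(v_t)
  \]
  for all games $u_1,\dots,u_p,v_1,\dots,v_q\in\mathcal{U}_n$ and all real $\alpha_t,\beta_t\ge 0$ with
  $\sum_t\alpha_t=\sum_t\beta_t=1$.
\end{definition}

\begin{theorem}[{\cite[Theorem~5.1]{kmt}}]
  \label{thm_main}
  Let $n\ge 1$ and $j,k\ge 2$. Then $\Phi$ is the unique power index on $\mathcal{U}_n$ with the properties (E), (S), (NP), and (AC).
\end{theorem}
\begin{proof}
  \underline{\emph{Necessity}}: Proposition~\ref{prop_axioms} gives (E), (S), and (NP) for $\Phi$. By Lemma~\ref{lemma_formula},
  $\Phi(v)$ is a linear function of $\widetilde{v}$, which gives (AC).

  \underline{\emph{Sufficiency}}: Fix $v\in\mathcal{U}_n$ and numbers $c_S$ as in Lemma~\ref{lemma_projection}, and let $F$ satisfy
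  the four axioms. Move the terms with $c_S<0$ to the left-hand side of~(\ref{eq_decomposition}). Both sides are now non-negative
  combinations of average games of members of $\mathcal{U}_n$. Evaluating at $N$ shows that the coefficients on the two sides have
  the same sum, which is at least $1$. After dividing by this sum we can apply (AC), and rearranging gives
  \[
    F(v)=\sum_{\emptyset\neq S\subseteq N}c_S\bigl(F(w^S)+F(z^S)\bigr).
  \]
  By (NP), (S), and (E), both $F(w^S)$ and $F(z^S)$ assign $0$ to the players outside $S$ and $1/|S|$ to each member of $S$. Thus
  \begin{equation}
    \label{eq_final}
    F_i(v)=\sum_{i\in S\subseteq N}\frac{2c_S}{|S|}\qquad\text{for all } i\in N.
  \end{equation}
  The right-hand side does not depend on $F$. Since $\Phi$ also satisfies the four axioms, $F(v)=\Phi(v)$.
\end{proof}

The proof never computes the numbers $c_S$. As an illustration, we do so for one game.

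\begin{example}
  Take $n=2$, $j=k=3$, and the game of \cite[Example~3.1]{kmt}, for which $v(x)=2$ if $x_1=2$ and $v(x)=x_2$ otherwise. The
  conditions $\langle r,g^S\rangle=0$ for $S=\{1\},\{2\},N$ read
  \[
    24c_{\{1\}}+8c_N=6,\qquad 24c_{\{2\}}+8c_N=8,\qquad 8\bigl(c_{\{1\}}+c_{\{2\}}+c_N\bigr)=4.
  \]
  So $c_{\{1\}}=\frac13$, $c_{\{2\}}=\frac5{12}$, and $c_N=-\frac14$. Equation~(\ref{eq_final}) yields
  $\Phi(v)=\bigl(\frac5{12},\frac7{12}\bigr)$, in agreement with the value given in \cite{kmt}.
\end{example}

\begin{thebibliography}{10}

\bibitem{dubey}
P.~Dubey.
\newblock On the uniqueness of the Shapley value.
\newblock {\em International Journal of Game Theory}, 4(3):131--139, 1975.

\bibitem{freixas2005}
J.~Freixas.
\newblock The Shapley-Shubik power index for games with several levels of approval in the input and output.
\newblock {\em Decision Support Systems}, 39(2):185--195, 2005.

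\bibitem{freixas2019}
J.~Freixas.
\newblock A value for $j$-cooperative games: some theoretical aspects and applications.
\newblock In E.~Algaba, V.~Fragnelli, and J.~S\'anchez-Soriano, editors, {\em Handbook of the Shapley Value}. CRC Press, 2019.

\bibitem{freixaszwicker}
J.~Freixas and W.~S. Zwicker.
\newblock Weighted voting, abstention, and multiple levels of approval.
\newblock {\em Social Choice and Welfare}, 21(3):399--431, 2003.

\bibitem{fried}
M.~Fried.
\newblock What multichoice values cannot see: The information content of anonymous values for games with graded participation.
\newblock arXiv:2608.01527, 2026.

\bibitem{hammerholzman}
P.~L. Hammer and R.~Holzman.
\newblock Approximations of pseudo-Boolean functions; applications to game theory.
\newblock {\em Zeitschrift f\"ur Operations Research}, 36(1):3--21, 1992.

\bibitem{kmt}
S.~Kurz, I.~Moyouwou, and H.~Touyem.
\newblock Axiomatizations for the Shapley-Shubik power index for games with several levels of approval in the input and output.
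\newblock arXiv:2001.10197, 2020. Journal version: {\em Social Choice and Welfare}, 56:569--594, 2021.

\bibitem{marichalmathonet}
J.-L. Marichal and P.~Mathonet.
\newblock Influence and interaction indexes for pseudo-Boolean functions: a unified least squares approach.
\newblock arXiv:1201.3543, version of March 2014.

\bibitem{shapley}
L.~S. Shapley.
\newblock A value for $n$-person games.
\newblock In H.~W. Kuhn and A.~W. Tucker, editors, {\em Contributions to the Theory of Games II}, pages 307--317. Princeton
University Press, 1953.

\bibitem{shapleyshubik}
L.~S. Shapley and M.~Shubik.
\newblock A method for evaluating the distribution of power in a committee system.
\newblock {\em American Political Science Review}, 48(3):787--792, 1954.

\end{thebibliography}

\end{document}
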